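# Nearly tight approximation bounds for indefinite quadratic optimization, region by region

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of an indefinite quadratic function, vanishing at the origin, over a bounded region given by $m$ convex polynomial inequalities of fixed degree. Let $\kappa$ be the Minkowski asymmetry of the region. When the origin is an approximate center, a deterministic polynomial-time algorithm has ratio $O(\kappa^2\ln(2m))$. Our main result is that the factor $\kappa^2$ is essentially necessary for *every* polynomial-time constructible sequence of such regions. If $\kappa$ grows polynomially along the sequence, ratio $\kappa^{2-\epsilon}$ is NP-hard. Under the exponential time hypothesis, and with no growth condition, at most a polylogarithmic factor can be saved on the whole sequence. We also prove an unconditional bound of this kind for polynomial-size semidefinite relaxations of any convex body.

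**Key words.** Quadratic programming, approximation threshold, condition number, convex polynomial, semidefinite relaxation

## 1 Introduction

The subject of this paper is the problem

$$\text{(QP)}\qquad\begin{array}{rll}\bar q:=&\text{Maximize}&q(x):=x^TCx+2c^Tx\\&\text{Subject to}&x\in K:=\{x\in\Re^n:\ s_i(x)\ge0,\ i=1,\dots,m\}.\end{array}$$

Here $C$ is any symmetric matrix, and each $s_i$ is a concave polynomial of degree at most a fixed number $d$. The data are rational. Concavity is a promise and needs no certificate.

Throughout, $K$ lies in a given box $[-R,R]^n$ and the origin is strictly feasible. We scale the constraints so that $s_i(0)=1$. Since $q(0)=0$, we have $\bar q\ge0$. An algorithm has *ratio* $\rho\ge1$ if it returns $x\in K$ with $q(x)\ge\bar q/\rho$.

Most earlier guarantees concern the constraints $\|A_ix+b_i\|^2\le1$ and involve $\gamma=\max_i\|b_i\|<1$. The work closest to ours is the following.

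- For $\gamma=0$ and $c=0$, Nemirovski, Roos and Terlaky [17] obtain ratio $O(\ln(2m))$ from a semidefinite relaxation.

- For $C\succeq0$ and $c=0$, Ye [22] generates a random feasible point with
$$\mathrm E(q(x))\ge\frac{(1-\gamma)^2}{4\ln(4mn\bar r)}\,\bar q,$$
where $\bar r$ bounds the row dimensions of the $A_i$. He gives related bounds for indefinite objectives and interprets $1-\gamma$ as a measure of the conditioning of $K$. On the assignment polytope his ratio is $O(n^2\ln n)$, against $O(n^3)$ in Fu, Luo and Ye [9].

- For arbitrary $C$ and $c$, Tseng [21] finds a point with
$$q(x)\ge\frac{(1-\gamma)^2}{(\sqrt m+\gamma)^2}\,\bar q.$$
Hsia, Wang and Xu [12] improve the dependence on $m$.

- Bellare and Rogaway [3] prove hardness of approximation over polytopes that are built by their reduction.

- Bhattiprolu, Lee and Naor [6] ask which *origin-symmetric* bodies admit a constant ratio. Under complexity assumptions, they show that the type-2 constant must grow slowly. See also Bhattiprolu [5].

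These results leave open whether the squared condition number is a defect of the method or a property of the region. A worst-case example cannot settle this, because the region one cares about may have exploitable structure. We show that, for indefinite objectives, no structure removes the loss.

The appropriate condition number is the Minkowski asymmetry. For an interior point $z$ of a convex body $K$, let

$$\kappa(z)=\min\{\lambda>0:\ z-(x-z)/\lambda\in K\text{ for all }x\in K\},\qquad\kappa=\min_z\kappa(z).$$

It is classical that $1\le\kappa\le n$; see Belloni and Freund [4]. In (QP), call $z$ *central* if $\kappa(z)\le12d^2\kappa$. A central point can be computed in polynomial time (Section 2). Our results are these.

- (QP) has a deterministic polynomial-time algorithm with ratio $O(\kappa(0)^2\ln(2m))$ (Theorem 1). For $d\le2$, a ratio of this order also follows quickly from [17]. The new case is $d>2$.

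- Let $K_1,K_2,\dots$ be **any** sequence of regions as in (QP), where $K_N$ can be constructed in time polynomial in $N$ and has asymmetry $\kappa_N$. If $\kappa_N\ge N^{\Omega(1)}$, ratio $\kappa_N^{2-\epsilon}$ is NP-hard on that sequence. Under the exponential time hypothesis (ETH), no polynomial-time algorithm has ratio $\kappa_N^2/\log_2^7N$ for all large $N$. When the origins are central, this nearly matches the upper bound $O(\kappa_N^2\ln N)$. This is our main result (Theorem 4).

- For every convex body containing the origin, every semidefinite relaxation of size $L$ has ratio $\Omega(\kappa^2/\ln^{70}(2L))$ on some quadratic form (Theorem 5). No complexity assumption is needed.

The lower bounds come from one geometric fact: every very asymmetric body has a linear image that looks like an orthant near the origin (Theorem 2).

These bounds need indefinite objectives and the ratio defined above. On the simplex, for example, a convex objective is maximized by listing the vertices, and error relative to the range of $q$ admits an approximation scheme [7]. Section 8 gives a weaker region-by-region bound for convex objectives when linear equations may be added.

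## 2 The Condition Number

We first compare $\kappa$ with a computable quantity. Put

$$\bar s_i=\max_{x\in K}s_i(x),\qquad\chi(z)=\max_i\frac{\bar s_i}{s_i(z)},\qquad\chi=\min_z\chi(z),$$

where $z$ ranges over the interior of $K$. For Ye's constraints, $\chi(0)\le1/(1-\gamma^2)$. Thus $\chi(0)$ is a version of his condition number in which each slack is maximized over $K$ only.

We use Markov's inequality: a polynomial $\phi$ of degree at most $d$ satisfies $\max_{[0,1]}|\phi'|\le2d^2\max_{[0,1]}|\phi|$.

**Proposition 1** *At every interior point $z$,*
$$\chi(z)-1\le\kappa(z)\le2d^2\chi(z).$$
*The first inequality is an equality if all constraints are linear.*

**Proof.** Let $x\in K$ and $x'=z-(x-z)/\lambda$. Concavity gives
$$(1+\lambda)s_i(z)\ge s_i(x)+\lambda s_i(x').$$
Taking $\lambda=\kappa(z)$ proves the first inequality. For linear $s_i$ the display is an equality, so $x'\in K$ when $\lambda=\chi(z)-1$.

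Next let $\phi(t)=s_i(z+t(x-z))$. On $[0,1]$ we have $|\phi-\bar s_i/2|\le\bar s_i/2$. Hence $|\phi^{(k)}(0)|\le(2d^2)^k\bar s_i/2$ for $k\ge1$. At $t=1/(2d^2\chi(z))$, Taylor's formula gives
$$\phi(-t)\ge s_i(z)-\frac{\bar s_i}2\left(e^{1/\chi(z)}-1\right)\ge s_i(z)-\frac{\bar s_i}{\chi(z)}\ge0.$$
This proves the second inequality. ■

The region has an efficient separation oracle, and it contains a ball about the origin whose radius has polynomial bit length. So the ellipsoid method [11] maximizes the concave functions below over $K$, to any required accuracy, in polynomial time.

Compute rational numbers $\hat s_i\in[\bar s_i/2,\bar s_i]$ and define the concave function
$$\psi(z)=\min_i s_i(z)/\hat s_i.$$
It is negative outside $K$, and $1/\chi(z)\le\psi(z)\le2/\chi(z)$ in the interior. By Proposition 1,

$$\frac1{n+1}\le\frac1\chi\le\max\psi\le\frac2\chi\le\frac{4d^2}\kappa.\tag{1}$$

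A point with $\psi(z)\ge\frac23\max\psi$ has $\chi(z)\le3\chi$, and therefore $\kappa(z)\le6d^2(\kappa+1)\le12d^2\kappa$. This gives

**Proposition 2** *A central point of $K$ can be computed in polynomial time.* ■

## 3 Potential Ascent

Our algorithm uses no relaxation. It takes short steps along directions of positive curvature of a barrier function. Such Hessian walks are familiar in other settings, for instance in Subag [20]. Bounds on the Hessian of a convex polynomial in terms of its values also appear in convex minimization [1, 19].

Let
$$S=\{y=(\tau;x):\ |\tau|\le1,\ x\in K,\ -x\in K\},\qquad Q=\begin{pmatrix}0&c^T\\c&C\end{pmatrix},\qquad\omega=\max_{y\in S}y^TQy.$$
If $x\in K$, then $(1;x)/\kappa(0)\in S$. If $y=(\tau;x)\in S$, then both $x$ and $-x$ are feasible. Consequently

$$\omega\ge\bar q/\kappa(0)^2,\qquad\max\{q(x),q(-x)\}\ge y^TQy\quad\text{for }y=(\tau;x)\in S.\tag{2}$$

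It is therefore enough to approximate $\omega$.

The symmetric body $S$ is defined by the $M=2m+2$ functions $s_i(x)$, $s_i(-x)$, $1+\tau$ and $1-\tau$. Call them $\sigma_1,\dots,\sigma_M$. Concavity gives $\sigma_j(y)+\sigma_j(-y)\le2$, so $|\sigma_j-1|\le1$ on $S$. Write $\partial_v$ for the derivative along $v$.

**Lemma 1** *For $y,v\in S$ and $k\ge1$, we have $|\partial_v^k\sigma_j(y)|\le(2d^2)^k$.*

**Proof.** Let $h$ have degree at most $d$ and satisfy $|h|\le1$ on $S$. Markov's inequality on the segments from $y$ to $v$ and to $-v$ gives
$$|\nabla h(y)^T(\pm v-y)|\le2d^2.$$
Taking half the difference, we get $|\partial_vh|\le2d^2$ on $S$. Apply this $k$ times, starting from $h=\sigma_j-1$. ■

Set $p=2\lceil\log_2M\rceil\ge4$. In the interior of $S$ define
$$\Phi(y)=\ln\Big(\frac1M\sum_j\sigma_j(y)^{-p}\Big).$$
Then $\Phi(0)=0$. Also $\Phi\ge0$ by Jensen's inequality, because the average of the $\sigma_j$ is at most one.

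**Lemma 2** *Let $y$ be interior to $S$, let $v\in S$, and put $\sigma=\min_j\sigma_j(y)$.*

*(i) If $\sigma\le1/2$, then $\Phi(y)\ge(p\ln2)/2$.*

*(ii) If $\sigma\ge1/2$, then $\partial_v^2\Phi(y)\le H:=22p^2d^4$.*

*(iii) If $\sigma\ge1/4$, then $|\partial_v^3\Phi(y)|\le\Lambda$, where $\Lambda$ is an absolute constant times $p^3d^6$.*

**Proof.** For (i), note that $\Phi\ge\ln(2^p/M)$ and $M\le2^{p/2}$.

For (ii), let $W=\sum_j\sigma_j^{-p}$. By Lemma 1,
$$\partial_v^2\Phi\le\frac{\partial_v^2W}W\le\max_j\left\{p(p+1)\Big(\frac{\partial_v\sigma_j}{\sigma_j}\Big)^2-p\frac{\partial_v^2\sigma_j}{\sigma_j}\right\}\le(16p^2+24p)d^4\le H.$$

In case (iii), Lemma 1 likewise gives $|\partial_v^kW|/W=O(p^kd^{2k})$ for $k\le3$. Substitute these bounds in
$$(\ln W)'''=W'''/W-3W'W''/W^2+2(W'/W)^3.\qquad■$$

**Theorem 1** *A deterministic polynomial-time algorithm finds a feasible point $\tilde x$ of (QP) with*
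$$q(\tilde x)\ge\frac{\bar q}{256\,d^4\,\kappa(0)^2\,\lceil\log_2(2m+2)\rceil}.$$

**Proof.** Apply ellipsoidal rounding [11, Section 4.6] and a rational linear change of variables. We may then assume that $S$ contains the unit ball and lies in the ball of radius $\nu=O(n^2)$, both about the origin.

If $Q\preceq0$, return zero. Otherwise $\lambda_{\max}(Q)\le\omega\le\nu^2\lambda_{\max}(Q)$. So we can list polynomially many powers of two, one of which satisfies
$$\omega/(2H)\le\mu\le\omega/H.$$
Consider this value of $\mu$, and let $\Psi(y)=y^TQy-\mu\Phi(y)$. Start at $y=0$ and repeat the following step while $\min_j\sigma_j(y)>1/2$.

Let $y^*\in S$ attain $\omega$. By Lemma 2(ii),
$$(y^*)^T\nabla^2\Psi(y)\,y^*\ge2\omega-\mu H\ge\mu H.$$
Thus the rational matrix $\nabla^2\Psi(y)-\frac{\mu H}{2\nu^2}I$ has a positive eigenvalue. Symmetric Gaussian elimination finds a rational vector on which its quadratic form is positive. After scaling and a choice of sign, we have a vector $v$ with
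$$\tfrac12\le\|v\|\le1,\qquad\partial_v\Psi(y)\ge0,\qquad\partial_v^2\Psi(y)\ge\frac{\mu H}{8\nu^2}.$$
Replace $y$ by $y+\eta v$, where
$$\eta=\min\Big\{\frac1{8d^2},\ \frac H{8\nu^2\Lambda}\Big\}.$$

Since $v\in S$, Lemma 1 shows that every $\sigma_j$ stays at least $1/4$ along the step. By Taylor's theorem and Lemma 2(iii), $\Psi$ increases by at least
$$\frac{\mu H\eta^2}{16\nu^2}-\frac{\mu\Lambda\eta^3}6\ge\frac{\mu H\eta^2}{24\nu^2}.$$

Round each new point to a fixed grid. Where all $\sigma_j\ge1/8$, the gradients of $\Psi$ and of the $\sigma_j$ are at most exponential in a polynomial of the input size. So polynomially many bits suffice to keep $\sigma_j\ge1/8$ and to retain half of the increase. Because $\Psi(0)=0$ and $\Psi\le\omega\le2\mu H$, there are at most $96\nu^2/\eta^2$ steps.

At the last point $\Psi\ge0$, and Lemma 2(i) gives
$$y^TQy\ge\mu\Phi(y)\ge\frac\omega{44p^2d^4}\cdot\frac{p\ln2}2\ge\frac\omega{128pd^4}.$$

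Run the procedure for every listed $\mu$, and abandon a run if it finds no direction or exceeds the step bound. The best result, together with (2), proves the theorem. ■

## 4 Projection to an Orthant

For the lower bounds the region is given to us, and we may choose only the objective. We first express asymmetry in dual form. There are nonnegative affine functions, each equal to one somewhere in $K$, whose average is small everywhere in $K$.

**Lemma 3** *For every convex body $K$ there are finitely many affine functions $f_k$, points $x_k\in K$, and weights $w_k\ge0$ summing to one, such that*

$$f_k(x_k)=1,\qquad0\le f_k\le2\ \text{ on }K,\qquad\sum_kw_kf_k\le\beta\ \text{ on }K,\tag{3}$$

*with $\beta=1/\kappa$. For the region of (QP), rational data satisfying (3), including a number $\beta\le24d^2/\kappa$, can be computed in polynomial time.*

**Proof.** Consider the affine functions $f$ with $f(K)=[0,1]$. The body is the intersection of the halfspaces $f\ge0$. Hence, at an interior point,
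$$\kappa(z)=\max_f\frac{1-f(z)}{f(z)},$$
and some $f$ has $f(z)\le1/(1+\kappa)$. At a boundary point some $f$ vanishes. By compactness, finitely many of the open sets $\{f<1/\kappa\}$ cover $K$. The minimax theorem, applied to these functions, gives the weights. Let $x_k$ maximize $f_k$.

For the computation, use (1) to find a rational $t$ with
$$\max\psi<t\le\tfrac32\max\psi\le6d^2/\kappa.$$
Given any $z\in\Re^n$, choose an index $i$ attaining $\psi(z)$ and form
$$g(x)=\frac{s_i(z)+\nabla s_i(z)^T(x-z)}{\hat s_i}.$$
Then $g(z)<t$. By concavity, $g\ge0$ on $K$ and $\max_Kg\ge1$.

Run the ellipsoid method with the cuts $g\ge t$, starting from a ball containing $Z=[-R,R]^n$. A cut is available at every center. After polynomially many steps we have functions $g_k$ such that
$$\mathrm{vol}\{z\in Z:\ g_k(z)\ge t\text{ for all }k\}<2^{-n}\mathrm{vol}(K).$$
No $z\in Z$ has $g_k(z)\ge2t$ for all $k$, since the set on the left would then contain $(z+K)/2$. Linear programming therefore yields weights with $\sum_kw_kg_k\le2t$ on $Z$.

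Finally, compute $x_k\in K$ with $g_k(x_k)\ge\frac12\max_Kg_k\ge\frac12$. The functions $f_k=g_k/g_k(x_k)$ satisfy (3) with $\beta=4t$. ■

Let $e$ be the vector of ones and $\Delta=\{u\in\Re^r:u\ge0,\ e^Tu\le1\}$. Write $\mathrm{dist}_1$ for distance in the $\ell_1$ norm.

**Theorem 2** *Let $K$ be any convex body containing the origin, and let $r$ be a positive integer with $\delta:=6r/\kappa<1$. There is a linear map $F:\Re^n\to\Re^r$ such that*

$$\Delta\ \subset\ F(K)\ \subset\ \big\{u:\ \mathrm{dist}_1(u,[0,2]^r)\le\delta(1+\|u\|_1)\big\}.\tag{4}$$

*If $K$ is the region of (QP) and $144d^2r<\kappa$, then a rational $F$ and a number $\delta\le144d^2r/\kappa$ satisfying (4) can be computed in polynomial time.*

**Proof.** Take the data of Lemma 3 and put $\delta=6r\beta<1$. We extract a nearly diagonal submatrix by sampling, a standard device in Banach space theory (see, e.g., [8]).

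Draw $2r$ pairs $(f_k,x_k)$ independently according to $w$, and number them $1,\dots,2r$. Define
$$Y=\sum_jf_j(0)+\frac1r\sum_lc_l,\qquad c_l=\sum_{j\ne l}f_j(x_l).$$
By independence and (3), every term $f_j(0)$, and every term $f_j(x_l)$ with $j\ne l$, has expectation at most $\beta$. So $\mathrm E(Y)\le6r\beta$. Fix an outcome with $Y\le\delta$. Each term depends on at most two draws, so the method of conditional expectations finds one in polynomial time.

Keep the $r$ pairs with the smallest $c_l$. Each retained $c_l$ is at most $\frac1r\sum_{j=1}^{2r}c_j$. Collect the retained functions in an affine map $f(x)=a+F_0x$, and let $T$ be the $r\times r$ matrix with columns $F_0x_l=f(x_l)-a$. Then $\|a\|_1\le\delta$, and column $l$ of $T-I$ has $\ell_1$ norm at most
$$c_l+\|a\|_1\le Y\le\delta<1.$$
Hence $T$ is invertible.

Put $F=T^{-1}F_0$. It sends the points $x_l$ to the unit vectors, and $0\in K$, so $\Delta\subset F(K)$. For $x\in K$ and $u=Fx$, we have $f(x)\in[0,2]^r$ and
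$$\|f(x)-u\|_1=\|a+(T-I)u\|_1\le\delta(1+\|u\|_1).\qquad■$$

## 5 Hardness Analysis

The set $F(K)$ leaves the orthant by about $\delta$. The next lemma shows that a strictly copositive form can then fall below zero only by a multiple of $\delta^2$. This is where the exponent two comes from.

**Lemma 4** *Let $F$ satisfy (4). Let $g(u)=u^TGu$, where $G$ is symmetric with entries in $[-1,1]$. Suppose that $0<\theta\le1$, that $\delta\le\theta/7$, and that $g(v)\ge\theta\|v\|_1^2$ for all $v\ge0$. Then*
$$-g(Fx)\le24\delta^2/\theta\qquad\text{for all }x\in K.$$

**Proof.** All norms here are $\ell_1$ norms. Write $Fx=v+h$ with $v\ge0$ and $\|h\|\le\delta(1+\|v\|+\|h\|)$. Since $\delta\le1/2$, we have $\|h\|^2\le8\delta^2(1+\|v\|^2)$. Therefore
$$\begin{aligned}g(Fx)&\ge\theta\|v\|^2-2\|v\|\|h\|-\|h\|^2\\&\ge\frac\theta2\|v\|^2-\frac3\theta\|h\|^2\\&\ge\Big(\frac\theta2-\frac{24\delta^2}\theta\Big)\|v\|^2-\frac{24\delta^2}\theta.\end{aligned}$$
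The coefficient of $\|v\|^2$ is nonnegative. ■

Testing copositivity is hard, as Murty and Kabadi [16] showed. We use the formula of Motzkin and Straus [15]: a graph with adjacency matrix $B$ and stability number $\alpha$ satisfies
$$\min\{u^T(I+B)u:\ u\ge0,\ e^Tu=1\}=1/\alpha.$$

**Theorem 3** *Let $K$ be any region as in (QP), and suppose that*

$$1\le\rho\le\Big(\frac\kappa{2016\,d^2r^3}\Big)^2.\tag{5}$$

*From the constraints of $K$, a graph on $r$ vertices and an integer $2\le k\le r$, one can compute in polynomial time a matrix $C$ of rank at most $r$ and a number $b$ such that, for $q(x)=x^TCx$,*
$$\alpha<k\ \Longrightarrow\ \bar q\le b,\qquad\qquad\alpha\ge k\ \Longrightarrow\ \bar q>\rho b.$$

**Proof.** Let $\theta=1/(2r^2)$. Theorem 2 supplies $F$ and $\delta$, and (5) gives $\delta\le\theta/(7\sqrt\rho)$. Define
$$G=I+B-\frac12\Big(\frac1k+\frac1{k-1}\Big)ee^T,\qquad C=-F^TGF,\qquad b=\frac{24\delta^2}\theta.$$
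The entries of $G$ lie in $[-1,1]$, and $\rho b<\theta$.

If $\alpha\le k-1$, then for $v\ge0$,
$$v^TGv\ge\frac{\|v\|_1^2}{2k(k-1)}\ge\theta\|v\|_1^2.$$
Lemma 4 gives $\bar q\le b$.

If $\alpha\ge k$, some $u\in\Delta$ has $u^TGu\le-\theta$. Since $u\in F(K)$, we get $\bar q\ge\theta>\rho b$. ■

Call a sequence $K_1,K_2,\dots$ of regions as in (QP), all with the same $d$, *constructible* if the description of $K_N$ can be computed in time polynomial in $N$. Let $\kappa_N$ be the asymmetry of $K_N$. An algorithm for the sequence receives $N$ and the objective, and it may be tailored to these regions. Polynomial time means polynomial in $N$ and in the size of the objective.

**Theorem 4** *The following hold for every constructible sequence.*

*(i) If the origin is central in each $K_N$, ratio $O(\kappa_N^2\ln N)$ is attainable in polynomial time.*

*(ii) Suppose that $\kappa_N\ge N^a$ for some $a>0$ and all large $N$. For every $0<\epsilon<2$, ratio $\kappa_N^{2-\epsilon}$ is not attainable in polynomial time unless P = NP.*

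*(iii) Assume ETH. If a deterministic polynomial-time algorithm has ratio $\rho_N$ on $K_N$, then*
$$\rho_N>\kappa_N^2/\log_2^7N\qquad\text{for infinitely many }N.$$

*Parts (ii) and (iii) hold already for $c=0$, whether or not the origin is central.*

**Proof.** Part (i) follows from Theorem 1, since $m$ is polynomial in $N$.

Whenever (5) holds, an algorithm with ratio $\rho$ decides whether $\alpha\ge k$: compare the value of its output with $b$.

For (ii), given a graph on $r$ vertices, choose a sufficiently large $N$, polynomial in $r$, with $N^{a\epsilon}\ge(2016d^2r^3)^2$. Then $\rho=\kappa_N^{2-\epsilon}$ satisfies (5), and the stable set problem is solved in polynomial time.

For (iii), suppose that $1\le\rho_N\le\kappa_N^2/\log_2^7N$ for all large $N$. Choose $N=2^{\lceil r^{0.9}\rceil}$. Then $\log_2^7N\ge r^{6.3}$, so (5) holds for large $r$. The stable set problem is now solved in time $2^{O(r^{0.9})}$. ETH excludes every $2^{o(r)}$-time algorithm for it [13]. ■

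Some assumption on the origin is needed for the bounds to match. The box $[-1/n,1]^n$ has $\kappa=1$ and $\kappa(0)=n$. Its projection to $r$ coordinates satisfies (4) with $\delta=r/n$, so the same reduction makes ratio $n^{2-\epsilon}$ NP-hard. A shifted ball has the same two parameters, yet its problem can be solved to any accuracy [23].

## 6 Semi-Definite Relaxations

Let $K$ be a convex body containing the origin. A *semidefinite relaxation of size $L$* is a set $\mathcal R$ of symmetric $n\times n$ matrices with two properties:

- it is an affine image of an affine section of the cone of $L\times L$ positive semidefinite matrices;
- it contains $xx^T$ for every $x\in K$.

The relaxation has ratio $\rho\ge1$ if
$$\sup_{X\in\mathcal R}\langle C,X\rangle\le\rho\max_{x\in K}x^TCx\qquad\text{for all symmetric }C.$$
This definition covers the relaxation in [22] and each level of the moment hierarchy.

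For $d\le2$ a small relaxation achieves the order of Theorem 1. Write $s_i(x)=1-a_i^Tx-x^TB_ix$ and $P_i=a_ia_i^T+B_i$. The set $\mathcal E=\{x:x^TP_ix\le1\text{ for all }i\}$ satisfies $\frac12\mathcal E\subset K\subset\kappa(0)\mathcal E$. By [17], the relaxation
$$\{X\succeq0:\ \langle P_i,X\rangle\le\kappa(0)^2,\ i=1,\dots,m\}$$
has ratio $O(\kappa(0)^2\ln(2m))$. We show that, with a central origin, no small relaxation does much better.

The *psd rank* of a nonnegative matrix is the least order of positive semidefinite matrices $U_i,V_j$ for which its entries are $\langle U_i,V_j\rangle$. We need two known facts.

First, take affine functions that are nonnegative on $\mathcal R$ and evaluate them at points of $\mathcal R$. The resulting matrix has psd rank at most $L+1$. This is the factorization argument of [10]; the extra dimension holds the constant terms.

The second fact follows from Lee, Raghavendra and Steurer [14].

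**Lemma 5** *Let $k$ be a sufficiently large odd integer and $\ell=k^7$. The matrix*
$$\mathcal M(J,\xi)=\Big(\sum_{i\in J}\xi_i-\frac k2\Big)^2-\frac18,\qquad J\subset\{1,\dots,\ell\},\ |J|=k,\quad\xi\in\{0,1\}^\ell,$$
*has psd rank at least $2^k$.*

**Proof.** Theorem 5.3 of [14] gives a degree-$k$ pseudo-density $D$ on $\{0,1\}^k$ with $\|D\|_\infty\le k^{3/2}$, under which $(\sum_i\xi_i-k/2)^2$ has mean zero. Theorem 3.8 there states that, if $\phi:\{0,1\}^k\to[0,1]$ and $\mathrm E(D\phi)<-\epsilon$, then for $\ell\ge2k$ the matrix $\phi(\xi_J)$ has psd rank at least
$$\Big(\frac{c_0\epsilon\ell}{k^3\|D\|_\infty\ln\ell}\Big)^{k/4}\Big(\frac\epsilon{\|D\|_\infty}\Big)^{3/2}(\mathrm E\phi)^{1/2}.$$
Here $c_0>0$ is absolute and expectations are uniform.

Take $\phi=k^{-2}\big((\sum_i\xi_i-k/2)^2-1/8\big)$ and $\epsilon=1/(9k^2)$. The first base tends to infinity with $k$, and the other two factors are at least inverse polynomial in $k$. ■

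**Theorem 5** *There is an absolute constant $c_1>0$ such that, for every convex body containing the origin, every semidefinite relaxation of size $L$ and ratio $\rho$ satisfies*
$$\rho\ge\frac{c_1\kappa^2}{\ln^{70}(2L)}.$$

**Proof.** Choose an odd $k=O(\ln(2L))$ for which Lemma 5 applies and $2^k>L+1$. Put $\ell=k^7$ and $r=2\ell+1$. It suffices to derive a contradiction from
$$1\le\rho\le c_2\kappa^2/r^{10},\tag{6}$$
where $c_2$ is a small absolute constant.

For $u=(u_0;y;y')\in\Re^r$ and $|J|=k$, define
$$\pi_i=(y_i+y_i'-u_0)^2+y_iy_i',\qquad\Pi=\sum_{i=1}^\ell\pi_i,\qquad D_J=\sum_{i\in J}y_i-\frac k2u_0,$$
$$P_J(u)=D_J^2-\frac3{16}u_0^2+29k\,\Pi.$$

We check that $P_J$ is strictly copositive. Let $u\ge0$. Both $\min\{y_i,y_i'\}$ and $|y_i+y_i'-u_0|$ are at most $\sqrt{\pi_i}$. So $y_i$ is within $2\sqrt{\pi_i}$ of $0$ or of $u_0$. Since $k$ is odd,
$$|D_J|+2\sqrt{k\Pi}\ge u_0/2.$$
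The inequality $(a+b)^2\le\frac87(a^2+7b^2)$ now gives $D_J^2+28k\Pi\ge\frac7{32}u_0^2$. Also $\|u\|_1\le(\ell+1)u_0+\sqrt{\ell\Pi}$. By the Cauchy–Schwarz inequality,
$$P_J(u)\ge\frac{u_0^2}{32}+\Pi\ge\frac{\|u\|_1^2}{33r^2}.$$

The matrix of $P_J$ has entries of absolute value at most $30r^2$. Let $\theta=1/(990r^4)$ and $\delta=6r/\kappa$. For small $c_2$, (6) implies $\delta\le\theta/7$. Take $F$ from Theorem 2 and apply Lemma 4 to $P_J/(30r^2)$. The forms $x^TC_Jx:=-P_J(Fx)$ then have maximum $O(r^8/\kappa^2)$ over $K$. By (6), again for small $c_2$, the affine functions
$$X\mapsto\frac1{16(\ell+1)^2}-\langle C_J,X\rangle\tag{7}$$
are nonnegative on $\mathcal R$.

For $\xi\in\{0,1\}^\ell$, the point $(1;\xi;e-\xi)/(\ell+1)$ lies in $\Delta$. So it equals $Fx_\xi$ for some $x_\xi\in K$. The value of (7) at $x_\xi x_\xi^T$ is exactly $\mathcal M(J,\xi)/(\ell+1)^2$. Hence $\mathcal M$ has psd rank at most $L+1<2^k$, contrary to Lemma 5. ■

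## 7 Linear inequality constraints

For a polytope, Proposition 1 gives $\kappa=\chi-1$, which is computed exactly by linear programming (compare [4]). Equations are handled by working in the affine hull.

Often no computation is needed. Suppose that, before scaling, every slack has maximum one on $K$. Suppose also that some $h$ slacks always sum to one, and that at some point $z$ all slacks are at least $1/h$. Then $\chi=\chi(z)=h$, and so $\kappa=\kappa(z)=h-1$. This gives the following values.

| Region | Best center | $\kappa$ |
|---|---|---|
| Simplex with $n$ vertices | $x_i=1/n$ | $n-1$ |
| $n\times n$ assignment polytope | $x_{ij}=1/n$ | $n-1$ |
| Fractional matching polytope of a graph of maximum degree $D$ | $1/(D+1)$ on each edge | $D$ |
| Order polytope of a poset whose longest chain has $D$ elements | $x_a=\mathrm{height}(a)/(D+1)$ | $D$ |

In the last row, minimal elements have height one. Place the origin at the listed center. Theorem 4 then gives two consequences.

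**Corollary 1** *For indefinite quadratic maximization over the centered $n\times n$ assignment polytope, ratio $O(n^2\ln n)$ is attainable in deterministic polynomial time. Ratio $n^{2-\epsilon}$ is NP-hard for every $0<\epsilon<2$.* ■

Thus the order that Ye obtained for convex objectives is the right one for indefinite objectives, up to a factor $n^{o(1)}$.

**Corollary 2** *Take any polynomial-time constructible sequence of graphs on $N$ vertices with maximum degree $D\ge N^{\Omega(1)}$. For indefinite objectives over their centered fractional matching polytopes, ratio $O(D^2\ln N)$ is attainable in polynomial time and ratio $D^{2-\epsilon}$ is NP-hard for every $0<\epsilon<2$. The same holds for order polytopes, with $D$ the size of a longest chain.* ■

No other feature of the graph or poset affects the exponent.

## 8 Convex objective functions

Now let $C\succeq0$ and $c=0$, and let the input also contain homogeneous linear equations, to be imposed on $K$. Taking such a section does not increase $\kappa(0)$, so the guarantee of Theorem 1 still holds. In the other direction, hardness of the type proved in [3] appears in every sufficiently asymmetric sequence.

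**Theorem 6** *Consider any constructible sequence with $\kappa_N\ge N^a$ for some $a>0$ and all large $N$, and let $0<\epsilon<1$. Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm, given $C\succeq0$ and $B$, solves*
$$\max\{x^TCx:\ x\in K_N,\ Bx=0\}$$
*with ratio $2^{\log^{1-\epsilon}N}$.*

**Proof.** A label cover instance consists of a bipartite graph on $U\cup V$, regular on the side $U$, and a map $\pi_{vw}:\Sigma\to\Sigma'$ for each edge $vw$. A labeling satisfies the edge if this map sends the label of $v\in U$ to the label of $w\in V$.

Let $\zeta=2^{-t}$ with $t\ge2$. By the PCP theorem and parallel repetition [2, 18], a formula of size $s$ reduces to label cover in time $s^{O(t)}$, with the following gap. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a fraction $\zeta^2/3$ can.

Put $r=1+|U||\Sigma|$. Choose $N=s^{O(t)}$ so large that Theorem 2 gives $6r^2\delta\le\zeta$. Name the coordinates of $u=Fx$ as $u_0$ and $u_{v,a}$, and write $y_{v,a}=|U|\,u_{v,a}$. Impose these homogeneous equations:

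- $\sum_ay_{v,a}=u_0$ for each $v\in U$;
- for each $w\in V$ and $b\in\Sigma'$, the sum $z_{w,b}=\sum_{a:\pi_{vw}(a)=b}y_{v,a}$ is the same for all neighbors $v$ of $w$.

The objective is the convex form $q=|U|^{-1}\sum_{v,a}y_{v,a}^2$.

Suppose all edges can be satisfied. Set $u_0=1/2$, set $y_{v,a}=1/2$ when $a$ is the label of $v$, and set the other entries to zero. This point lies in $\Delta$ and obeys the equations, so $\bar q\ge1/4$.

Conversely, let $x$ be feasible. By (4), the distance $\eta=\mathrm{dist}_1(u,[0,2]^r)$ satisfies $\eta\le\delta(1+2r+\eta)$, so $\eta\le6r\delta\le\zeta/r$. The negative entries of $y$ therefore total at most $\zeta$ in absolute value, and $u_0\le2+\zeta$. It follows that $\|y_v\|_1\le3$ and $\|z_w\|_1\le3$.

Call $v$ *heavy* if $y_{v,a}\ge2\zeta$ for some $a$, and give it such a label. A heavy vertex has $\|y_v\|_2^2\le9$, and any other vertex has $\|y_v\|_2^2\le6\zeta$. So if $q>15\zeta$, more than a fraction $\zeta$ of $U$ is heavy.

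Label each $w$ uniformly at random from the list $\{b:z_{w,b}\ge\zeta\}$, or arbitrarily if the list is empty. The list has at most $3/\zeta$ members, and it contains the projected label of every heavy neighbor. If $q>15\zeta$, the expected fraction of satisfied edges thus exceeds $\zeta^2/3$. Hence $\bar q\le15\zeta$ for unsatisfiable formulas.

The gap is $2^t/60$, while $\log N=O(t\log s)$. With $t=\lceil\log^{1/\epsilon}s\rceil$, the reduction runs in quasi-polynomial time and the gap exceeds $2^{\log^{1-\epsilon}N}$ for large $s$. ■

Unlike Theorem 4, this bound does not match the algorithm. We leave open a region-by-region formula for convex objectives.
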